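\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ud}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title[The optimal rate of LMI approximations]{The optimal rate of LMI approximations of convex semi-infinite systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

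\begin{document}

\begin{abstract}
We determine how accurately a convex set defined by infinitely many inequalities can be replaced by one linear matrix inequality (LMI) of size $N$ in the original variables. With $N$ linear inequalities, every convex body in the unit ball of $\RR^m$ can be approximated with Hausdorff error $O(N^{-2/(m-1)})$. An LMI has about $N^2$ coefficients, and counting arguments leave room for the square of this rate. We prove that there is no such gain: for every $m\ge2$, the worst-case error of LMIs has order exactly $N^{-2/(m-1)}$. The hard instances are explicit, and the proof rests on a rigidity theorem for the nearly flat faces of a spectrahedron. In contrast, for smooth and positively curved bodies we construct outer LMI approximations which converge faster than every power of $1/N$.
\end{abstract}
\subjclass[2020]{90C22; 90C34; 52A27; 42B20}
\keywords{convex semi-infinite systems; linear matrix inequalities; spectrahedra; convergence rate; Schur multipliers}

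\maketitle

\section{Introduction}

We consider the solution set of a convex semi-infinite system,
\begin{equation}\label{SIS}
\K=\{x\in\RR^m\mid \varphi_1(x)\le0,\ldots,\varphi_s(x)\le 0,\ \ p(x,y)\le0\ \ \forall y\in\Y\},\tag{SIS}
\end{equation}
where $m\ge 2$ and $\varphi_j$, $p$ are polynomials. Our assumptions are:

\vskip3pt
\noindent{\bf A1:} $\Y\subseteq[-1,1]^n$ is closed, and the $\varphi_j$ and $p(\cdot,y)$, $y\in\Y$, are sos-convex;\\
\noindent{\bf A2:} $\K$ is a convex body, i.e., it is compact and has nonempty interior.
\vskip3pt

Sets satisfying {\bf A1} are the feasible sets of the fractional programs of Guo and Zhang \cite{GZ}. After a translation and a dilation, every convex body has this form: take $p=\langle x,y\rangle-1$ and let $\Y$ be the polar body.

A {\itshape spectrahedron of size $N$} is a set
\begin{equation}\label{eq::lmi}
S=\Big\{x\in\RR^m\ \Big|\ A(x):=A_0+\sum_{u=1}^mx_uA_u\succeq0\Big\},
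\end{equation}
where the $A_u$ are real symmetric $N\times N$ matrices. No lifting variables are allowed. When $p$ is affine in $x$, both relaxations of the semi-infinite constraint compared in \cite{GZ} have this form. Discretization of $\Y$ gives diagonal matrices. Lasserre's measure-based construction \cite{Las} gives dense matrices of size $\binom{n+k}{n}$ at order $k$, and its convergence is analyzed in \cite{GZ} by means of the estimates in \cite{SL}. Guo and Zhang leave open whether their method is superior to discretization, and they raise the problem of accelerating it. For one particular hierarchy, a comparison can be made by quadrature \cite{MPSV}. The underlying question concerns all choices of the matrices: {\itshape can an LMI of size $N$ approximate convex sets at a better rate than $N$ linear inequalities?}

For polytopes, the worst-case Hausdorff error has order $N^{-2/(m-1)}$ \cite{BI,Dud}, and the ball is a hard instance. The ball is a spectrahedron of size $m+1$, so this lower bound does not carry over. The general lower bounds known to us count parameters; see \cite{AKW,RRSW} for this technique. The closest work is by O'Reilly and Chandrasekaran \cite{OC}, who approximate Lipschitz convex functions of $m-1$ variables by largest eigenvalues of affine matrices. They show that the polyhedral exponent is optimal when the matrices have diagonal blocks of bounded size. For full matrices, their bounds leave a gap between the exponents $2/(m-1)$ and $4/(m-1)$. In a related problem with lifting variables, the parameter count gives the right answer \cite{KSZ}.

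We close this gap in every dimension, with no logarithmic loss. If $e_N(\K)$ denotes the infimum of the Hausdorff distances from $\K$ to spectrahedra of size at most $N$, then
\[
\sup\{e_N(\K)\mid \K\text{ a convex body in the unit ball of }\RR^m\}\ \asymp\ N^{-2/(m-1)}
\]
(Theorem \ref{th::main}). So in the worst case, the off-diagonal entries improve the error by at most a constant factor. The hard instances have $p$ affine in $x$ and quadratic in $y$, and one fixed instance is hard for all $N$ up to a logarithmic factor (Theorem \ref{th::fixed}). On the other hand, smooth positively curved bodies, which are the classical hard instances for polytopes, satisfy $e_N(\K)=O(N^{-q})$ for every $q$ (Theorem \ref{th::smooth}).

The lower bound comes from flat faces. An LMI which describes a polytope with $M$ facets exactly has size at least $M$, because the equation of each facet divides the determinant; see \cite{BRS,Ram} for the structure of such LMIs. Divisibility is destroyed by perturbation. Nevertheless, for well separated facets tangent to a sphere, we show that size $(1-O(\theta^{1/3}))M$ is needed when each facet is reproduced with relative accuracy $\theta$, uniformly in $M$ (Theorem \ref{th::rigid}). This uniformity is obtained with methods from noncommutative Calder\'on--Zygmund theory \cite{CSZ,Cuc,Par,Ran}. We prove all the estimates of this kind that we use.

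Section \ref{sec::pre} fixes notation and states the matrix estimates. The rigidity theorem is proved in Section \ref{sec::rigid}, and the convergence rates are derived in Section \ref{sec::rate}. Section \ref{sec::ex} contains examples. Two technical proofs are deferred to Appendix \ref{appendix}.

\section{Preliminaries}\label{sec::pre}

We put $n=m-1$ from now on. The symbol $\Vert\cdot\Vert$ denotes the Euclidean norm of a vector, the operator norm of a matrix, or the Euclidean norm of the coefficients of a polynomial. The trace norm and the Frobenius norm are $\Vert\cdot\Vert_1$ and $\Vert\cdot\Vert_2$. We write $\B^m$ for the unit ball, $\be_u$ for the standard basis vectors, $\dist_H$ for the Hausdorff distance, and $\N^n_k=\{\alpha\in\N^n\mid|\alpha|\le k\}$. Unless stated otherwise, $c$ and $C$ are positive constants which depend only on $n$ and may change from line to line. Recall that the Hausdorff distance between two compact convex sets is the uniform distance between their support functions on the unit sphere.

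\begin{theorem}\cite{Dud}\label{th::dudley}
For every convex body $\K\subseteq\B^m$ and every $N\ge m+1$, there is a polytope $P\supseteq\K$ with at most $N$ facets such that $\dist_H(P,\K)\le CN^{-2/n}$.
\end{theorem}

\begin{lemma}\cite[Lemma 2.3]{HV}\label{lem::monic}
If $\bar x$ is an interior point of a spectrahedron of size $N$, then the spectrahedron has a description \eqref{eq::lmi} of size $N$ with $A(\bar x)=I$.
\end{lemma}

Let $Z\subset\RR^n$ be a set of $M$ points which is {\itshape separated}, meaning that $\Vert a-b\Vert\ge1$ for distinct $a,b\in Z$. We work with complex matrices indexed by $Z\times Z$. No constant below depends on $Z$. For vectors $f_a,g_b\in\RR^N$, the inequality $\Vert TT'\Vert_1\le\Vert T\Vert_2\Vert T'\Vert_2$ gives
\begin{equation}\label{eq::gram}
\big\Vert(\langle f_a,g_b\rangle)_{a,b}\big\Vert_1\le\Big(\sum_a\Vert f_a\Vert^2\Big)^{1/2}\Big(\sum_b\Vert g_b\Vert^2\Big)^{1/2}.
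\end{equation}
For a function $h$ on $\RR^n$, let $h\circ T$ be the matrix with entries $h(b-a)T_{ab}$. A {\itshape symbol of degree $j$} is a function which is smooth away from the origin, positively homogeneous of degree $j$, and set equal to $0$ at the origin.

Fix a smooth $\chi:\RR^n\to[0,1]$ with $\chi(d)=1$ for $\Vert d\Vert\le1/2$ and $\chi(d)=0$ for $\Vert d\Vert\ge1$. Put $\psi(d)=\chi(d/2)-\chi(d)$. Then $\psi(d)=0$ unless $1/2<\Vert d\Vert<2$, and
\begin{equation}\label{eq::lp}
\sum_{i\ge0}\psi(2^{-i}d)=1\quad\text{for }\Vert d\Vert\ge1,
\end{equation}
with at most two nonzero terms.

\begin{lemma}\label{lem::mult}
If $h$ is smooth with compact support, then $\Vert h(\cdot/r)\circ T\Vert_1\le C_h\Vert T\Vert_1$ for all $r>0$. If $h$ is a symbol of negative degree, then $\Vert h\circ T\Vert_1\le C_h\Vert T\Vert_1$.
\end{lemma}
\begin{proof}
By Fourier inversion, $h(\cdot/r)\circ T$ is an integral, against the integrable function $\hat h$, of conjugates of $T$ by diagonal unitary matrices. This proves the first claim. A symbol of degree $j<0$ agrees on $Z-Z$ with $\sum_{i\ge0}2^{ij}(\psi h)(2^{-i}\,\cdot)$, so the second claim follows from the first.
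\end{proof}

The series above is not summable for symbols of degree $0$. For them we use the weaker quantity
\[
\rho(T):=\inf_{T'}\big(\rank T'+\Vert T-T'\Vert_1\big).
\]
It is subadditive and is unchanged when $T$ is multiplied by a scalar of modulus one. Moreover,
\begin{equation}\label{eq::rho}
\rho(T)\le\rank T,\qquad\rho(T)\le\Vert T\Vert_1\le\sqrt M\,\Vert T\Vert_2,\qquad\rho(I)=M.
\end{equation}
For the last identity, note that $I-T'$ is the identity on $\ker T'$, so $\Vert I-T'\Vert_1\ge M-\rank T'$.

The next two propositions are proved in Appendix \ref{appendix}. The first is a weak form of the weak type $(1,1)$ estimates for Schur multipliers in \cite{CPSZ,CSZ}.

\begin{proposition}\label{prop::cz}
If $h$ is a symbol of degree $0$, then $\rho(h\circ T)\le C_h\sqrt{M\Vert T\Vert_1}$ for every $T$.
\end{proposition}

\begin{proposition}\label{prop::para}
For $a\in Z$, let $v_a\in\RR^N$ be a unit vector and let $\zeta_a:\RR^n\setminus\{a\}\to\RR^N$ be of class $C^{n+2}$. Put
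\[
\nu_{a,i}:=\max\big\{2^{i|\alpha|}\Vert\partial^\alpha\zeta_a(y)\Vert\ \big|\ |\alpha|\le n+2,\ \ 2^{i-1}\le\Vert y-a\Vert\le2^{i+1}\big\},
\]
and suppose that $\sum_{i\ge0}\nu_{a,i}^2\le\theta$ for all $a$, where $\theta>0$. Let $T_{aa}=0$ and $T_{ab}=\langle\zeta_a(b),v_b\rangle$ for $a\ne b$. Then $\rho(T)\le C\theta^{1/3}M$.
\end{proposition}

\section{Lower bounds on the size of LMI approximations}\label{sec::rigid}

We first turn an LMI approximation of a particular system \eqref{SIS} into a quadratic matrix polynomial whose smallest eigenvalue is nearly zero at many points. We then show that the corresponding eigenvectors span a space of almost the largest possible dimension.

\subsection{Eigenvalue reformulation}

For a nonempty closed set $\Y\subseteq[-1,1]^n$, let
\begin{equation}\label{eq::KY}
\begin{aligned}
p(x,y)&:=2\sum_{u=1}^ny_ux_u-\Vert y\Vert^2(1-x_m)-(1+x_m),\\
\K_\Y&:=\{x\in\RR^m\mid\Vert x\Vert^2\le4,\ \ p(x,y)\le0\ \ \forall y\in\Y\}.
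\end{aligned}
\end{equation}
We have $p(x,y)=(1+\Vert y\Vert^2)(\langle\mathbf n(y),x\rangle-1)$, where $\mathbf n(y)=(2y,\Vert y\Vert^2-1)/(1+\Vert y\Vert^2)$ is a unit vector. Hence $\B^m\subseteq\K_\Y\subseteq2\B^m$, and {\bf A1-2} hold. We call $a\in\Y$ {\itshape $\delta$-isolated} if all other points of $\Y$ are at distance at least $\delta$ from $a$.

For a separated set $Z$ and a number $\theta\in(0,1]$, consider the following assumption.

\vskip3pt
\noindent{\bf A3:} $Q(y)=\Vert y\Vert^2I-B(y)$, where $B$ is an affine map from $\RR^n$ to the real symmetric $N\times N$ matrices, and
\begin{enumerate}[\upshape (i)]
\item $Q(y)\succeq0$ for all $y\in\RR^n$;
\item $Q(y)\succeq\Vert y-a\Vert^2I$ whenever $a\in Z$ and $\Vert y-a\Vert\le1/2$;
\item $\lambda_{\min}(Q(a))\le\theta$ for all $a\in Z$.
\end{enumerate}

\begin{proposition}\label{prop::reform}
Let $\Y$ contain $M$ points which are $\delta$-isolated, where $0<\delta\le1$. Let $S$ be a spectrahedron of size $N$ with $\dist_H(S,\K_\Y)\le\varepsilon$, and suppose that $0<\theta:=2(n+1)^2\varepsilon/\delta^2<1/4$. Then {\bf A3} holds for some $Q$ of size $N$ and some separated set $Z$ of $M$ points.
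\end{proposition}
\begin{proof}
Since $\B^m\subseteq\K_\Y$, comparing support functions gives $(1-\varepsilon)\K_\Y\subseteq S\subseteq(1+\varepsilon)\K_\Y$. After dilating $S$, we may assume that
\[
\K_\Y\subseteq S\subseteq(1+4\varepsilon)\K_\Y.
\]
As $p(\be_m,\cdot)=-2$, the point $\be_m$ is interior to $\K_\Y$. By Lemma \ref{lem::monic}, we may assume that $A_0+A_m=I$. Put $\tilde Q(y)=\Vert y\Vert^2I+A_0-A_m+2\sum_{u\le n}y_uA_u$.

For $y\in\RR^n$ and $0\le\tau\le1/4$, let $t=\Vert y\Vert^2-\tau$ and $x=(2y,t-1)/(t+1)$. Direct computation gives
\[
A(x)=\frac{\tilde Q(y)-\tau I}{t+1},\qquad p(x,y')=\frac{2(\tau-\Vert y-y'\Vert^2)}{t+1},\qquad\Vert x\Vert^2=1+\frac{4\tau}{(t+1)^2}<4.
\]
If $\tau\le\dist(y,\Y)^2$, then $x\in\K_\Y\subseteq S$. Therefore
\[
\tilde Q(y)\succeq\min\{\dist(y,\Y)^2,1/4\}\,I\quad\text{for all }y\in\RR^n.
\]
Conversely, let $y\in\Y$ and $\tilde Q(y)\succeq\tau I$. Then $x\in S$, so $p(x,y)\le4\varepsilon(1+\Vert y\Vert^2)$, which gives $\tau\le2(n+1)^2\varepsilon=\theta\delta^2$. Since $\theta\delta^2<1/4$, it follows that $\lambda_{\min}(\tilde Q(y))\le\theta\delta^2$ on $\Y$. Now take $Q(y)=\delta^{-2}\tilde Q(\delta y)$, and let $Z$ consist of the $M$ isolated points divided by $\delta$.
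\end{proof}

\subsection{Rigidity of nearly flat faces}

\begin{theorem}\label{th::rigid}
Under {\bf A3}, it holds that $N\ge(1-C\theta^{1/3})M$, where $M=|Z|$ and $C$ depends only on $n$.
\end{theorem}
\begin{proof}
For each $a\in Z$, choose a unit vector $v_a$ with $Q(a)v_a=\mu_av_a$ and $0\le\mu_a\le\theta$. The Gram matrix $G=(\langle v_a,v_b\rangle)_{a,b}$ has rank at most $N$. By \eqref{eq::rho}, $M\le N+\rho(G-I)$. So it suffices to prove that
\begin{equation}\label{eq::goal}
\rho(G-I)\le C\theta^{1/3}M.
\end{equation}
We use repeatedly the exact expansion
\begin{equation}\label{eq::taylor}
Q(y+d)=Q(y)+\sum_ud_u\,\partial_uQ(y)+\Vert d\Vert^2I.
\end{equation}

\vskip3pt
\noindent{\itshape Step 1: resolvent estimates.} For $t>0$, put
\[
R_t(y)=(Q(y)+tI)^{-1},\qquad D_t(y)=Q(y)R_t(y)=I-tR_t(y).
\]
Applying {\bf A3}-(i) at $y\pm\sqrt t\,\be_u$ gives $\pm\sqrt t\,\partial_uQ(y)\preceq Q(y)+tI$. The second derivatives of $Q$ are $0$ or $2I$. Hence
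\[
\Vert R_t^{1/2}(\partial^\alpha Q)R_t^{1/2}\Vert\le2t^{-|\alpha|/2}\quad\text{for }|\alpha|\ge1.
\]
Each derivative of $R_t$ is a finite sum of products $\pm R_t(\partial^{\alpha_1}Q)R_t\cdots(\partial^{\alpha_j}Q)R_t$, and $\Vert R_t\Vert\le1/t$. Together with $0\preceq D_t\preceq I$, this yields
\begin{equation}\label{eq::D}
\Vert\partial^\alpha D_t(y)\Vert\le C_\alpha t^{-|\alpha|/2}\quad\text{for all }\alpha\in\N^n,\ y\in\RR^n,\ t>0.
\end{equation}

\vskip3pt
\noindent{\itshape Step 2: flatness.} Put $\beta_a^u=\partial_uQ(a)v_a$ and $w_a^u(t)=R_t(a)\beta_a^u$. Applying {\bf A3}-(ii) at $a\pm\be_u/2$ gives $\pm\partial_uQ(a)\preceq2Q(a)$. Thus $\partial_uQ(a)=2Q(a)^{1/2}XQ(a)^{1/2}$ for a matrix $X$ with $\Vert X\Vert\le1$. Consequently $\beta_a^u=Q(a)^{1/2}\xi$ with $\Vert\xi\Vert^2\le4\theta$. Since $\int_0^\infty\lambda(\lambda+t)^{-2}\ud t=1$ for $\lambda>0$, the spectral theorem gives
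\begin{equation}\label{eq::w}
\int_0^\infty\Vert w_a^u(t)\Vert^2\ud t\le4\theta,\qquad\beta_a^u=\int_0^\infty D_t(a)w_a^u(t)\,\ud t.
\end{equation}
Also, because $\partial_lD_t=tR_t(\partial_lQ)R_t$, we have for $b\in Z$
\begin{equation}\label{eq::jet}
D_t(b)v_b=\frac{\mu_b}{\mu_b+t}\,v_b,\qquad\partial_lD_t(b)v_b=\frac t{\mu_b+t}\,w_b^l(t).
\end{equation}

\vskip3pt
\noindent{\itshape Step 3: splitting the Gram matrix.} Let $a\ne b$ and $d=b-a$. By \eqref{eq::taylor},
\[
\mu_bG_{ab}=\langle Q(b)v_a,v_b\rangle=\mu_aG_{ab}+\sum_ud_u\langle\beta_a^u,v_b\rangle+\Vert d\Vert^2G_{ab}.
\]
Inserting \eqref{eq::w}, we obtain
\begin{equation}\label{eq::G}
G_{ab}=\frac{\mu_b-\mu_a}{\Vert d\Vert^2}G_{ab}-\sum_u\frac{d_u}{\Vert d\Vert^2}\int_0^\infty\langle w_a^u(t),D_t(a)v_b\rangle\,\ud t.
\end{equation}
For large $t$, we expand $D_t(a)$ around $b$. Let $\chi_t(d)=\chi(d/\sqrt t)$ and define the symmetric matrix
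\[
F_t(a,y)=D_t(a)-\chi_t(y-a)\Big(D_t(y)+\sum_l(a_l-y_l)\,\partial_lD_t(y)\Big).
\]
By \eqref{eq::jet},
\[
D_t(a)v_b=F_t(a,b)v_b+\frac{\chi_t(d)}{\mu_b+t}\Big(\mu_bv_b-t\sum_ld_l\,w_b^l(t)\Big).
\]
Substituting this in \eqref{eq::G} gives $G-I=T^{(0)}+T^{(1)}+T^{(2)}$. The three matrices have zero diagonals, and for $a\ne b$
\[
\begin{aligned}
T^{(0)}_{ab}&=\frac{\mu_b-\mu_a}{\Vert d\Vert^2}G_{ab}-\sum_u\frac{d_u}{\Vert d\Vert^2}\int_1^\infty\chi_t(d)\frac{\mu_b}{\mu_b+t}\langle w_a^u(t),v_b\rangle\,\ud t,\\
T^{(1)}_{ab}&=\sum_{u,l}\frac{d_ud_l}{\Vert d\Vert^2}H^{ul}_{ab},\qquad H^{ul}_{ab}:=\int_0^\infty\chi_t(d)\frac t{\mu_b+t}\langle w_a^u(t),w_b^l(t)\rangle\,\ud t,\\
T^{(2)}_{ab}&=\langle\zeta_a(b),v_b\rangle,\qquad\zeta_a(y):=-\sum_u\frac{y_u-a_u}{\Vert y-a\Vert^2}\int_0^\infty F_t(a,y)w_a^u(t)\,\ud t.
\end{aligned}
\]
In the first line we used that $\chi_t(d)=0$ for $t\le1$, as $\Vert d\Vert\ge1$. We define $H^{ul}_{aa}$ by the same formula with $d=0$. The estimates below show that all the integrals converge absolutely.

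\vskip3pt
\noindent{\itshape Step 4: the first two terms.} We have $\Vert G\Vert_1=M$. Lemma \ref{lem::mult}, \eqref{eq::gram}, \eqref{eq::w} and the Cauchy--Schwarz inequality give
\[
\Vert T^{(0)}\Vert_1\le C\theta M+C\sum_u\int_1^\infty\Big(\sum_a\Vert w_a^u(t)\Vert^2\Big)^{1/2}\frac{\theta\sqrt M}t\,\ud t\le C\theta M.
\]
In the same way,
\[
\Vert H^{ul}\Vert_1\le C\int_0^\infty\Big(\sum_a\Vert w_a^u(t)\Vert^2\Big)^{1/2}\Big(\sum_b\Vert w_b^l(t)\Vert^2\Big)^{1/2}\ud t\le C\theta M.
\]
Hence $\rho(T^{(0)})\le C\theta M$, and $\rho(T^{(1)})\le C\theta^{1/2}M$ by Proposition \ref{prop::cz}.

\vskip3pt
\noindent{\itshape Step 5: the last term.} Let $r=2^i$, $r/2\le\Vert y-a\Vert\le2r$ and $|\alpha|\le n+2$. We claim that
\begin{equation}\label{eq::F}
r^{|\alpha|}\Vert\partial_y^\alpha F_t(a,y)\Vert\le C\min\{1,r^2/t\}.
\end{equation}
If $t<r^2/4$, the cutoff vanishes near $y$, so $F_t(a,\cdot)$ is locally the constant $D_t(a)$. If $r^2/4\le t\le16r^2$, the claim follows from \eqref{eq::D} and the Leibniz rule. If $t>16r^2$, the cutoff equals $1$ near $y$, and Taylor's formula gives
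\[
F_t(a,y)=\sum_{u,l}(a_u-y_u)(a_l-y_l)\int_0^1(1-\tau)\,(\partial_u\partial_lD_t)(y+\tau(a-y))\,\ud\tau.
\]
Differentiating and using \eqref{eq::D} proves \eqref{eq::F} in this case too.

Let $\kappa(\tau)=\min\{\tau,1/\tau\}$ and $w_a(t)=\sum_u\Vert w_a^u(t)\Vert$. By \eqref{eq::F}, we may differentiate $\zeta_a$ under the integral sign, and the numbers in Proposition \ref{prop::para} satisfy
\[
\nu_{a,i}\le\frac Cr\int_0^\infty\min\{1,r^2/t\}\,w_a(t)\,\ud t=C\int_0^\infty\kappa(2^i/\sqrt t)\,\sqrt t\,w_a(t)\,\frac{\ud t}t.
\]
We have $\int_0^\infty\kappa(2^i/\sqrt t)\,\ud t/t=4$ and $\sum_i\kappa(2^i/\sqrt t)\le4$. So the Cauchy--Schwarz inequality and \eqref{eq::w} give
\[
\sum_{i\ge0}\nu_{a,i}^2\le C\int_0^\infty w_a(t)^2\,\ud t\le C\theta.
\]
By Proposition \ref{prop::para}, $\rho(T^{(2)})\le C\theta^{1/3}M$. Adding the three bounds proves \eqref{eq::goal}.
\end{proof}

\begin{corollary}\label{cor::size}
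Let $\Y$ contain $M$ points which are $\delta$-isolated, where $0<\delta\le1$, and let $\varepsilon>0$. If a spectrahedron $S$ of size $N$ satisfies $\dist_H(S,\K_\Y)\le\varepsilon$, then
\[
N\ge\big(1-C(\varepsilon/\delta^2)^{1/3}\big)M.
\]
In particular, $e_N(\K_\Y)\ge c\delta^2$ whenever $N\le M/2$.
\end{corollary}
\begin{proof}
If $2(n+1)^2\varepsilon/\delta^2<1/4$, combine Proposition \ref{prop::reform} and Theorem \ref{th::rigid}. Otherwise the right-hand side is negative once $C$ is large enough.
\end{proof}

\subsection{Some discussions}

Entrywise bounds on $G-I$ would not prove Theorem \ref{th::rigid}, since $\RR^N$ contains exponentially many nearly orthogonal unit vectors. The proof shows instead that $G-I$ is a singular integral of matrices with small trace norm, up to controlled remainders. A weak type estimate then prevents the spectrum of $G$ from concentrating on a few eigenvalues. Weak type estimates are used in a similar way by De Philippis and Rindler \cite{DPR} to exclude the concentration of measures under differential constraints.

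The absence of lifting variables in Corollary \ref{cor::size} is essential; see Example \ref{ex::lift}.

\section{Convergence rate analysis}\label{sec::rate}

\subsection{The worst case}

\begin{theorem}\label{th::main}
For every $m\ge2$ there are $c_m,C_m>0$ such that, for all $N\ge m+1$,
\[
c_mN^{-2/(m-1)}\le\sup_{\K}e_N(\K)\le C_mN^{-2/(m-1)},
\]
where $\K$ ranges over the convex bodies in $\B^m$. The upper bound is achieved by outer approximations with diagonal matrices.
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{th::dudley}. For the lower bound, let $L=\lceil(2N)^{1/n}\rceil$ and $\Y=L^{-1}\{1,\ldots,L\}^n$. All $L^n\ge2N$ points of $\Y$ are $1/L$-isolated. By Corollary \ref{cor::size}, the body $\frac12\K_\Y\subseteq\B^m$ satisfies $e_N(\frac12\K_\Y)\ge cL^{-2}\ge cN^{-2/n}$.
\end{proof}

The corresponding statement for functions settles the exponent left open in \cite{OC}. Its order is the one achieved by maxima of $N$ affine functions.

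\begin{corollary}\label{cor::fun}
For all $n,N\ge1$ there is a convex $1$-Lipschitz function $f$ on $[-1,1]^n$ such that
\[
\max_{y\in[-1,1]^n}|f(y)-\lambda_{\max}(B(y))|\ge cN^{-2/n}
\]
for every affine map $B$ into the real symmetric $N\times N$ matrices.
\end{corollary}
\begin{proof}
Suppose that every such $f$ can be approximated in this way with error at most $\varepsilon$. Let $\K\subseteq\B^m$ be a convex body with support function $h_\K$. For $u\le m$ and $\sigma=\pm1$, let a hat denote deletion of the $u$-th coordinate, and put
\[
f_{u,\sigma}(\hat x)=\max\{\langle\hat w,\hat x\rangle-h_\K(w)\mid w\in[-1,1]^m,\ w_u=\sigma\}.
\]
These $2m$ functions are convex and $\sqrt n$-Lipschitz, and $\K$ is defined by the inequalities $\sigma x_u+f_{u,\sigma}(\hat x)\le0$. Replace each $f_{u,\sigma}$ by a largest-eigenvalue function of size $N$ which lies between $f_{u,\sigma}-2\sqrt n\,\varepsilon$ and $f_{u,\sigma}$ on the cube. Adding the constraint $x\in[-1,1]^m$, we obtain a spectrahedron $S\supseteq\K$ of size $2m(N+1)$. Its support function exceeds $h_\K$ by at most $2\sqrt n\,\varepsilon$ on the boundary of $[-1,1]^m$, and hence also on the unit sphere. As $\K$ was arbitrary, Theorem \ref{th::main} gives $\varepsilon\ge cN^{-2/n}$.
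\end{proof}

The instance in Theorem \ref{th::main} depends on $N$. A single instance has the same exponent.

\begin{theorem}\label{th::fixed}
There is a compact set $\Y\subseteq[-1,1]^n$ such that
\[
e_N(\K_\Y)\ge\frac{c}{N^{2/n}\log^4N}\quad\text{for all }N\ge2.
\]
\end{theorem}
\begin{proof}
For $j\ge1$, put
\[
\delta_j=\frac{2^{-j-1}}{j(j+1)},\qquad\Y_j=\frac{\be_1}{j+1}+\delta_j\{1,\ldots,2^j\}^n,
\]
and let $\Y=\{0\}\cup\bigcup_j\Y_j$. This set is compact. The first coordinates of the points of $\Y_j$ lie in $[\frac1{j+1}+\delta_j,\frac1j-\delta_j]$, so these $2^{jn}$ points are $\delta_j$-isolated in $\Y$. Apply Corollary \ref{cor::size} with the least $j$ such that $2^{jn}\ge2N$.
\end{proof}

\begin{remark}
For the system \eqref{eq::KY}, with ball radius $2$, the outer approximation $\Lambda_k$ of \cite{GZ} is a spectrahedron of size $\binom{n+k}n+m+1$. Our bounds apply to every spectrahedron of size $O(k^n)$. Thus no change of the reference measure, of the basis functions or of the matrices themselves can give an error $o(k^{-2})$ uniformly over closed index sets at this size. For an outer approximation, this error is the largest gap in optimal value over linear objectives of unit norm.
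\end{remark}

\subsection{Smooth feasible sets}

We now show that acceleration is possible under the assumption that

\vskip3pt
\noindent{\bf A4:} The boundary of $\K$ is of class $C^\infty$ and has positive Gaussian curvature everywhere.
\vskip3pt

The construction uses LMIs of fixed size which have contact of high order with the boundary.

\begin{lemma}\label{lem::contact}
Let $k\ge4$ be even. There are $\gamma,r,c_0,C_0>0$, depending on $n$ and $k$, with the following property. For every polynomial $\pi$ on $\RR^n$ of degree at most $k$ with $\Vert\pi\Vert\le\gamma$, there is an affine symmetric matrix $B(y)$ of size $|\N^n_k|$ such that $g=\lambda_{\max}(B)$ satisfies
\begin{align}
\tfrac\gamma2\Vert y\Vert^k\le\Vert y\Vert^2-\pi(y)-g(y)\le C_0\Vert y\Vert^k&\qquad\text{for }\Vert y\Vert\le r,\label{eq::near}\\
g(y)\le\min\{(1-c_0)\Vert y\Vert^2,\ C_0\Vert y\Vert\}&\qquad\text{for }\Vert y\Vert\ge r.\label{eq::far}
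\end{align}
\end{lemma}
\begin{proof}
Index the coordinates by $\N^n_k$. Define nilpotent matrices $J_u$ by $(J_uv)_\alpha=v_{\alpha+\be_u}$ for $|\alpha|<k$ and $(J_uv)_\alpha=0$ for $|\alpha|=k$. Put
\[
Q_0(y)=\sum_u(y_uI-J_u)^T(y_uI-J_u),\qquad\ell(y,X)=\lambda_{\min}(Q_0(y)+X),
\]
where $X$ is a symmetric matrix. Then $Q_0(y)\succ0$ for $y\ne0$, and $Q_0(0)$ has a one-dimensional kernel. So $\ell$ is analytic near $(0,0)$.

The monomial vector $\bv=(y^\alpha)_\alpha$ satisfies $(y_uI-J_u)\bv=O(\Vert y\Vert^{k+1})$. Hence $0\le\ell(y,0)=O(\Vert y\Vert^{2k+2})$. By the spectral gap near $y=0$, a corresponding unit eigenvector is $\bv/\Vert\bv\Vert+O(\Vert y\Vert^{k+1})$. The differential of $\ell(y,\cdot)$ at $0$ is therefore
\[
X\longmapsto\bv^TX\bv/\Vert\bv\Vert^2+O(\Vert y\Vert^{k+1}).
\]
Every polynomial of degree at most $k$ has the form $\bv^TX\bv$, and $\Vert\bv\Vert^2=1$ at the origin. So the map which sends $X$ to the Taylor polynomial of degree $k$ of $\ell(\cdot,X)$ at the origin is a submersion at $X=0$. Let $\pi\mapsto X(\pi)$ be a smooth local right inverse with $X(0)=0$. The function $\ell(y,X(\pi))-\pi(y)-\ell(y,0)$ is smooth, vanishes for $\pi=0$, and has no terms of degree at most $k$ in $y$. Hence it is $O(\Vert\pi\Vert\Vert y\Vert^{k+1})$.

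Given $\Vert\pi\Vert\le\gamma$, take $X=X(\pi+\gamma\Vert y\Vert^k)$ and $B(y)=\Vert y\Vert^2I-Q_0(y)-X$. This matrix is affine in $y$, and
\[
\Vert y\Vert^2-\pi(y)-g(y)=\gamma\Vert y\Vert^k+\ell(y,0)+O(\gamma\Vert y\Vert^{k+1}).
\]
This gives \eqref{eq::near} for a small $r$ which does not depend on the small number $\gamma$. On $\{\Vert y\Vert\ge r\}$, the function $\ell(y,0)/\Vert y\Vert^2$ is positive and continuous, and it tends to $1$ at infinity. It is therefore at least $2c_0$ for some $c_0>0$. Choose $\gamma$ so small that $\Vert X\Vert\le c_0r^2$. Then $g(y)\le(1-c_0)\Vert y\Vert^2$ on this set. The other bound in \eqref{eq::far} holds because the coefficients of $B$ are bounded.
\end{proof}

\begin{theorem}\label{th::smooth}
Under {\bf A2} and {\bf A4}, for every $q>0$ there are spectrahedra $S_N\supseteq\K$ of size at most $N$ such that $\dist_H(S_N,\K)=O(N^{-q})$ as $N\to\infty$.
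\end{theorem}
\begin{proof}
Fix an even $k\ge\max\{4,nq\}$. In this proof, constants may depend on $\K$ and $k$. At each $z\in\partial\K$, choose affine coordinates $(y,t)\in\RR^n\times\RR$ centered at $z$, with $t$ along the inner normal, such that the lower boundary of $\K$ near $z$ is the graph of a smooth function $f(y)=\Vert y\Vert^2+O(\Vert y\Vert^3)$. By convexity and boundedness, $\K\subseteq\{t\ge c_1\Vert y\Vert^2\}$ for some $c_1>0$. By compactness, $c_1$, the size of the neighborhood, the bounds on the derivatives of $f$ and the distortion of the coordinates can all be taken independent of $z$.

Let $f_\sigma(y)=\sigma^{-2}f(\sigma y)$, and write its Taylor polynomial of degree $k$ as $\Vert y\Vert^2-\pi(y)$. Then $\Vert\pi\Vert=O(\sigma)$, and the remainder is $O(\sigma^{k-1}\Vert y\Vert^{k+1})$. Let $g$ be given by Lemma \ref{lem::contact}, and let $r'=\max\{r,C_0/c_1\}$. For a sufficiently small $\sigma>0$, independent of $z$, we obtain
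\[
\begin{aligned}
0\le f_\sigma(y)-g(y)&\le C\Vert y\Vert^k&&\text{for }\Vert y\Vert\le r,\\
g(y)\le(1-c_0)\Vert y\Vert^2&\le f_\sigma(y)&&\text{for }r\le\Vert y\Vert\le r',\\
g(y)&\le c_1\Vert y\Vert^2&&\text{for }\Vert y\Vert\ge r'.
\end{aligned}
\]
Hence $S_z=\{t\ge\sigma^2g(y/\sigma)\}$ is a spectrahedron of size $|\N^n_k|$ which contains $\K$. The first line also shows that
\begin{equation}\label{eq::local}
\dist(x,\K)\le C_1\Vert x-z\Vert^k
\end{equation}
for all $x\in S_z$ within a fixed distance of $z$.

Let $S$ be the intersection of the sets $S_z$ over a $\delta$-net of $\partial\K$ with $O(\delta^{-n})$ points. It contains $\K$ and has size $O(\delta^{-n})$. Put $\varepsilon=2C_1(2\delta)^k$, which is less than $\delta$ for small $\delta$. If $\dist_H(S,\K)>\varepsilon$, then by convexity some $x\in S$ has $\dist(x,\K)=\varepsilon$. This point is within $2\delta$ of the net, which contradicts \eqref{eq::local}. Taking $\delta$ to be a suitable multiple of $N^{-1/n}$ gives the error $O(N^{-k/n})$.
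\end{proof}

\section{Examples}\label{sec::ex}

\begin{example}\label{ex::lift}
Let $\Y=L^{-1}\{1,\ldots,L\}^n$. Since $p$ in \eqref{eq::KY} is separable in $y$, the body $\K_\Y$ is the projection of the set of all $(x,w)\in\RR^m\times\RR^n$ with
\[
\Vert x\Vert\le2,\qquad\sum_uw_u\le1+x_m,\qquad w_u\ge\frac{2j}Lx_u-\frac{j^2}{L^2}(1-x_m)
\]
for $1\le u\le n$ and $1\le j\le L$. This is an exact description of size $nL+m+2$ with $n$ lifting variables. Without them, Corollary \ref{cor::size} requires size at least $L^n/2$, even when an error $cL^{-2}$ is allowed.
\end{example}

\begin{example}
The flatness condition {\bf A3}-(ii) cannot be dropped. For $R>0$, let
\[
B(y)=\begin{pmatrix}0&Ry^T\\Ry&-R^2I\end{pmatrix}.
\]
Its largest eigenvalue $\lambda\ge0$ solves $\lambda+\lambda^2/R^2=\Vert y\Vert^2$. So {\bf A3}-(i) holds, and for any $Z$ and $\theta$, {\bf A3}-(iii) holds when $R$ is large. Yet the size is only $n+1$.
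\end{example}

\begin{example}
Let {\bf A1-2} hold with $s=0$, with an index set of any dimension, and put $\Phi(x)=\max_{y\in\Y}p(x,y)$. Suppose that $\Phi$ is negative somewhere. Suppose also that for each $x\in\partial\K$ the maximizer is unique and interior to $\Y$, with $\nabla^2_yp\prec0$ and $\nabla^2_xp\succ0$ there. By the implicit function theorem, $\Phi$ is smooth near $\partial\K$, and $\nabla^2\Phi\succeq\nabla_x^2p\succ0$. By convexity, $\nabla\Phi\ne0$ on $\partial\K$. Hence {\bf A4} holds, and Theorem \ref{th::smooth} applies to all such nondegenerate semi-infinite systems.
\end{example}

\appendix
\section{}\label{appendix}

Both proofs use Cuculescu's stopping projections \cite{Cuc}. Part (ii) of the lemma below is the martingale estimate of Randrianantoanina \cite{Ran}, and the treatment of smooth kernels follows ideas of Parcet \cite{Par}.

A {\itshape dyadic grid} is a sequence of tilings $\cD_i$ of $\RR^n$ by half-open cubes of side $2^i$, each refining the next. We use a finite range of levels $i_0\le i\le i_1$. For a cube $W$, let $I_W$ be the diagonal projection onto the coordinates in $Z\cap W$, and put
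\[
\EE_i(T)=\sum_{W\in\cD_i}I_WTI_W.
\]
Thus $\EE_i$ is the orthogonal projection onto the matrices which are block diagonal at level $i$. A diagonal matrix $\Gamma$ is {\itshape adapted} to $W\in\cD_i$ if $\Gamma=I_W\Gamma$, $\Vert\Gamma\Vert\le1$ and $|\Gamma_{aa}-\Gamma_{bb}|\le2^{-i}\Vert a-b\Vert$ for $a,b\in Z\cap W$.

\begin{lemma}\label{lem::cuc}
Let $H=U^*U$ and $\lambda>0$. There are orthogonal projections $P_i=\EE_i(P_i)$ and numbers $\sigma_W\ge0$, with $\sum_i\sum_{W\in\cD_i}\sigma_W\le2\tr H$, such that the following holds for $P=P_{i_1}$ and $H_i=P_i\EE_i(H)P_i$:
\begin{enumerate}[\upshape (i)]
\item $\rank(I-P)\le\tr H/\lambda$, and $\Vert UP_iI_W\Vert^2\le\lambda$ for $W\in\cD_i$;
\item $\sum_{i>i_0}\Vert H_i-H_{i-1}\Vert_2^2\le2\lambda\tr H$;
\item if $\Gamma$ is adapted to $W\in\cD_i$, then $U\Gamma P=UP_i\Gamma P+E$, where $\Vert E\Vert_2^2\le2n\sigma_W$ and $\Vert E\Vert_1\le\sqrt{n/\lambda}\,\sigma_W$.
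\end{enumerate}
\end{lemma}
\begin{proof}
Start with $P_{i_0-1}=I$. Let $\Pi_i$ be the spectral projection of $\tilde H_i=P_{i-1}\EE_i(H)P_{i-1}$ for the interval $(\lambda,\infty)$, and put $P_i=P_{i-1}-\Pi_i$. The $\Pi_i$ are mutually orthogonal, $\Pi_iP=0$, and $\Pi_i$ is block diagonal at level $i$. Moreover,
\[
0\preceq H_i\preceq\lambda I,\qquad\tilde H_i-H_i=\Pi_i\EE_i(H)\Pi_i\succeq\lambda\Pi_i.
\]
For $W\in\cD_i$ and $j\le i$, put
\[
\tau_j(W)=\tr(\Pi_jI_WH)=\Vert U\Pi_jI_W\Vert_2^2,\qquad\sigma_W=\sum_{j\le i}2^{j-i}\tau_j(W).
\]
Then $\lambda\rank(\Pi_jI_W)\le\tau_j(W)$, and the sum of all $\sigma_W$ is at most $2\sum_j\tr(\Pi_jH)\le2\tr H$. The rank bound in (i) follows by summation. The norm bound holds because $I_WP_iHP_iI_W$ is a diagonal block of $H_i$.

Since $\EE_{i-1}(\tilde H_i)=H_{i-1}$, we have
\[
\Vert H_i-H_{i-1}\Vert_2^2=\Vert H_i\Vert_2^2-\Vert H_{i-1}\Vert_2^2+2\tr\big(H_{i-1}(\tilde H_i-H_i)\big).
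\]
The last term is at most $2\lambda\tr(\Pi_iH)$, and $\Vert H_{i_1}\Vert_2^2\le\lambda\tr(PH)$. Summing over $i$ proves (ii).

For (iii) and $j\le i$, obtain $\Gamma_j$ from $\Gamma$ by replacing the diagonal entries in each cube of level $j$ by one of them. Then $\Vert\Gamma-\Gamma_j\Vert\le\sqrt n\,2^{j-i}$, and $\Pi_j\Gamma_jP=\Gamma_j\Pi_jP=0$. Hence
\[
E=U(I-P_i)\Gamma P=\sum_{j\le i}U\Pi_jI_W(\Gamma-\Gamma_j)P.
\]
The matrix $U\Pi_jI_W$ has Frobenius norm $\tau_j(W)^{1/2}$ and rank at most $\tau_j(W)/\lambda$, so its trace norm is at most $\tau_j(W)/\sqrt\lambda$. Both bounds now follow from the triangle and Cauchy--Schwarz inequalities.
\end{proof}

\noindent{\itshape Proof of Proposition \ref{prop::cz}.}\quad
Constants may depend on $h$. Every $T$ is a combination, with coefficients $\pm1,\pm\mathrm i$, of four positive semidefinite matrices of trace at most $\Vert T\Vert_1$. So let $T=H=U^*U$. Since $\rho\le M$, we may assume that $\tr H\le M$.

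Consider the cubes $W=2^i(z/3+[0,1)^n)$ with $z\in\mathbb Z^n$. They form $3^n$ dyadic grids, according to the class of $(-1)^iz$ modulo $3$. Choose a smooth $\eta$ supported in $[1/2,5/2]^n$ with $\sum_z\eta(\cdot-z)=1$, and put
\[
\begin{aligned}
F(y,y')&=\eta(3y)\,\psi(16(y'-y))\,h(y'-y),\\
h_W(a,b)&=F(2^{-i}a-z/3,\ 2^{-i}b-z/3).
\end{aligned}
\]
The function $F$ is smooth, with compact support in $(0,1)^{2n}$. Thus $h_W$ is supported in $W\times W$. By \eqref{eq::lp}, $h(b-a)$ is the sum of $h_W(a,b)$ over all cubes of levels $4\le i\le i_1$, for $i_1$ large. We write $h_W\circ H$ for the entrywise product. By subadditivity, it suffices to bound $\rho(T')$ for $T'=\sum_Wh_W\circ H$, where $W$ runs through these levels in one grid.

Fix an integer $j$ with $2^j\ge32\sqrt n$, and apply Lemma \ref{lem::cuc} with $\lambda=1$ and $i_0=4-j$. Then $\rank(T'-PT'P)\le2\tr H$.

Let $\Gamma_{W,\omega}$ have the diagonal entries $e^{\mathrm i\langle\omega,2^{-i}a-z/3\rangle}/(1+\Vert\omega\Vert)$ for $a\in W$, and $0$ otherwise. It is adapted to $W$. Fourier inversion for $F$ gives a finite complex measure $\gamma$, independent of $W$ and $Z$, such that
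\[
h_W\circ X=\int\Gamma_{W,\omega}^*X\,\Gamma_{W,\omega'}\,\ud\gamma(\omega,\omega')\quad\text{for every matrix }X.
\]
So $P(h_W\circ H)P$ is an integral of products $(U\Gamma P)^*(U\Gamma'P)$. Split both factors by Lemma \ref{lem::cuc}(iii). The main product is $P\Gamma^*H_i\Gamma'P$. By (i) and (iii), each of the other three products has trace norm at most $C\sigma_W$. Therefore
\[
\Vert P(T'-T'')P\Vert_1\le C\tr H,\quad\text{where}\quad T''=\sum_{i\ge4}\sum_{W\in\cD_i}h_W\circ H_i.
\]

For $W\in\cD_i$, $h_W(a,b)$ vanishes unless $2^{i-5}<\Vert b-a\Vert<2^{i-3}$. Hence $h_W\circ H_{i-j}=0$, and each entry of $T''$ receives at most two nonzero terms. By Lemma \ref{lem::cuc}(ii),
\[
\Vert T''\Vert_2^2\le C\sum_{i\ge4}\Vert H_i-H_{i-j}\Vert_2^2\le C\tr H.
\]
Altogether, $\rho(T')\le C\tr H+C\sqrt{M\tr H}\le C\sqrt{M\tr H}$.\qed

\vskip8pt
\noindent{\itshape Proof of Proposition \ref{prop::para}.}\quad
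We may assume that $\theta\le1$. Let $\zeta_{a,i}(y)=\psi(2^{-i}(y-a))\zeta_a(y)$, with value $0$ at $a$. Then $T_{ab}=\sum_{i=0}^{i_1}\langle\zeta_{a,i}(b),v_b\rangle$ for $i_1$ large. Let $U$ have the columns $v_b$, so that $\tr U^*U=M$. Apply Lemma \ref{lem::cuc} to any dyadic grid, with $i_0=0$ and $\lambda=\theta^{-1/3}$. Then $\rank(T-TP)\le M/\lambda$.

The function $\zeta_{a,i}(2^i\,\cdot)$ is supported in a ball of radius $2$, and its derivatives up to order $n+2$ are bounded by $C\nu_{a,i}$. Fourier inversion gives
\[
\zeta_{a,i}(y)=\int\xi_{a,i}(\omega)\,\frac{e^{\mathrm i\langle\omega,2^{-i}y\rangle}}{1+\Vert\omega\Vert}\,\ud\gamma(\omega),\qquad\Vert\xi_{a,i}(\omega)\Vert\le C\nu_{a,i},
\]
where $\ud\gamma=(1+\Vert\omega\Vert)^{-n-1}\ud\omega$ is a finite measure. For $W\in\cD_i$, let $\Gamma_{W,\omega}$ be the adapted matrix whose entry at $b\in Z\cap W$ is the fraction above at $y=b$. Let $X_{W,\omega}$ be the matrix whose row $a$ is $\xi_{a,i}(\omega)^T$ if $\dist(a,W)\le2^{i+1}$, and zero otherwise. For each $a$ and $i$, at most $C$ cubes satisfy this condition. Hence
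\[
T=\sum_{i}\sum_{W\in\cD_i}\int X_{W,\omega}U\Gamma_{W,\omega}\,\ud\gamma,\qquad\sum_i\sum_{W\in\cD_i}\Vert X_{W,\omega}\Vert_2^2\le C\theta M.
\]

Put $T_W=\int X_{W,\omega}UP_i\Gamma_{W,\omega}\,\ud\gamma$ for $W\in\cD_i$, and $T'=\sum_WT_W$. By Lemma \ref{lem::cuc}(iii) and the Cauchy--Schwarz inequality,
\[
\Vert(T-T')P\Vert_1\le\int\sum_W\Vert X_{W,\omega}\Vert_2\sqrt{2n\sigma_W}\,\ud\gamma\le C\theta^{1/2}M.
\]
The $(a,b)$ entry of $T_W$ is $\zeta_{a,i}(b)^TUP_i\be_b$ if $b\in W$, and $0$ otherwise. So each entry of $T'$ receives at most two nonzero terms. By Lemma \ref{lem::cuc}(i),
\[
\Vert T'\Vert_2^2\le2\sum_W\Vert T_W\Vert_2^2\le C\lambda\int\sum_W\Vert X_{W,\omega}\Vert_2^2\,\ud\gamma\le C\lambda\theta M.
\]
We conclude that $\rho(T)\le M/\lambda+C\theta^{1/2}M+C\sqrt{\lambda\theta}\,M\le C\theta^{1/3}M$.\qed

\end{document}
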